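# Collusion-proof provisioning of local public goods in networks: A continuous, budget-balanced mechanism under a growth condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks in which each user's action enters the concave utilities of its neighbors, and any set of users may collude and exchange side payments. We construct a continuous game form whose taxes sum to zero at every message profile, with the following properties. (i) Every Nash equilibrium is optimal and individually rational. (ii) With three or more users, every optimal action profile is attained in Nash equilibrium. (iii) Under a growth condition on a single user's utility, it is attained at an equilibrium from which no coalition, of any size, can profit. The condition holds for semialgebraic utilities with a unique optimum, and for almost every linear perturbation of $C^2$ utilities. It cannot be replaced by strict concavity. This game form uses network-wide messages. For locally strongly concave utilities we obtain the same properties with local messages, using $n+2$ numbers for an action that affects $n$ users. For a single action, no continuous, balanced, semialgebraic game form makes the Lindahl allocations of these utilities collusion-proof with fewer.

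## I. Introduction

A transmission power, an abatement effort, or the display of an advertisement affects a limited set of neighbors. Such actions are local public goods. When utilities are private, an operator can elicit the optimal actions by collecting messages and redistributing money.

Neighbors are also well placed to cooperate against the operator's rules. Several handsets may belong to one firm, and several advertisers may share an agency. Budget balance makes such cooperation hard to deter, because a penalty collected from one user must be paid to another, who may be its partner. We ask whether a mechanism can deter every coalition while balancing the budget exactly and responding continuously to messages.

### A. Literature survey

Sharma and Teneketzis [1] formulated local public good provisioning as an implementation problem. They assume that each action affects at least three users, and use $2n$ numbers for an action that affects $n$ users. Their game form implements the optimum in Nash equilibrium (NE), is individually rational, and balances the budget on and off equilibrium. It extends work on pure public goods by Hurwicz [2]; see also Walker [3] and Tian [4]. Other mechanisms add convergence of learning or restrict communication to a graph [5]–[7]. These results concern deviations by one user.

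The game form of [1] is vulnerable to two users. Take one of its equilibria in which all proposals for an action $a_j>0$ agree. If a user raises its price proposal for that action by $L$, its own tax is unchanged, a second user pays $La_j$ less, and a third pays $La_j$ more. The first two can extract any amount from the third.

The closest earlier work is on *double implementation*, that is, implementation in both Nash and strong equilibrium. Schmeidler's mechanism for exchange economies [8] is balanced but discontinuous. Corchón and Wilkie [9], Peleg [10] and Tian [11] treat public goods, for preferences more general than ours. The mechanisms of [10], [11] are continuous and feasible, but feasibility permits a surplus off equilibrium. Van Essen and Walker [12] obtain Lindahl allocations in strong equilibrium. For two agents, Hurwicz [13] achieves balance with a discontinuous rule, and Kwan and Nakamura [14] show that balance and continuity conflict on their domain. We know of no earlier double implementation of Lindahl allocations that is both continuous and exactly balanced, even for one pure public good.

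We borrow several devices. Additive action proposals come from [2], [3]. Asking everyone for a complete report, and removing unwanted equilibria by an unbounded message, go back to Maskin [15]. Bidding one's own price is as in [9]. Mixing the messages of two equilibria is an argument from the two-agent literature [13], [14]. Appendix E uses Dubey's observation [16] that smoothness conflicts with strong equilibrium, and counts dimensions in the spirit of [17].

### B. Contribution of the paper

1. We give a continuous, balanced game form with the implementation properties of [1] on every network of at least three users. Under a growth condition, and then also for two users, it deters all coalitions with side payments (Theorems 1 and 2, Corollary 1). Its messages are not local.
2. On a connected network, we show that no continuous, balanced game form with $\sigma$-compact convex Euclidean message spaces attains the Lindahl allocations of all strictly concave utilities in strong equilibrium (Theorem 3).
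3. For locally strongly concave utilities, we give a collusion-proof game form with local messages, which lowers the count $2n$ of [1] to $n+2$ (Theorem 4). For a single action, its dimension and Hölder exponent are optimal among continuous, balanced, semialgebraic game forms with collusion-proof Lindahl equilibria (Theorem 5).

Section II states the problem, Section III presents the mechanisms and results, and Section IV lists open questions. The proofs and an example are in the appendices.

**Notation.** $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the all-ones vector, and $x^+=\max\{x,0\}$.

## II. The provisioning problem under collusion

### A. The network model

There are $N\ge2$ users and an operator who knows the network. User $j$ takes an action $a_j\in\mathbb R$ that affects the users in a set $\mathcal C_j\ni j$. Let $\mathcal R_i=\{j:i\in\mathcal C_j\}$ and $E=\sum_j|\mathcal C_j|$. We regard $\mathbb R^{\mathcal R_i}$ as a coordinate subspace of $\mathbb R^N$. The following assumptions hold throughout.

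**Assumption 1.** The feasible set $\mathcal A_i$ of user $i$ is a compact interval containing $0$.

**Assumption 2.** The utility $u_i:\mathbb R^N\to\mathbb R\cup\{-\infty\}$ is concave and upper semicontinuous, and depends only on $(a_j)_{j\in\mathcal R_i}$. It is finite exactly when $a_i\in\mathcal A_i$.

Both $\mathcal A_i$ and $u_i$ are private. A user who pays the tax $t_i$ has payoff $u_i(a)-t_i$. This is the model of [1] without the restriction $|\mathcal C_j|\ge3$. Semicontinuity serves only to ensure that an optimum exists.

### B. The centralized problem

An allocation $(a,t)$ is *optimal* if $\sum_it_i=0$ and $a$ maximizes $W=\sum_iu_i$.

A *price system* is a family of vectors $l_i\in\mathbb R^{\mathcal R_i}$ with $\sum_il_i=0$. We use its $E-N$ entries $l_{ij}$ with $i\ne j$ as coordinates, and $\|l\|$ refers to these. Then $|l_i\cdot a|\le2N\|l\|\|a\|$.

Given a feasible $a^*$ and a price system $l$, the *loss* of user $i$ is the convex function
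$$F_i(a)=[u_i(a^*)-l_i\cdot a^*]-[u_i(a)-l_i\cdot a].$$
The losses satisfy
$$\sum_iF_i(a)=W(a^*)-W(a).\tag{1}$$
We call $(a^*,l)$ a *Lindahl pair* if every $F_i$ is nonnegative. Its *Lindahl allocation* has actions $a^*$ and taxes $l_i\cdot a^*$.

### C. The decentralized problem

A game form consists of message spaces $\mathcal M_i$ and an outcome function $m\mapsto(\hat a,\hat t)$. It is *balanced* if $\sum_i\hat t_i(m)=0$ for all $m$. A message profile with finite payoffs is

- a *strong equilibrium* if no coalition can raise the payoff of each of its members by changing their messages;
- *collusion-proof* if no coalition can raise the sum of its members' payoffs (called sum-strong in [18]);
- *$\varepsilon$-collusion-proof* if no coalition can raise that sum by more than $\varepsilon$.

A collusion-proof profile is a strong equilibrium, and hence a NE. We seek a continuous, balanced game form whose NE allocations are optimal, individually rational, and attained at collusion-proof profiles. As usual in double implementation, the requirement concerns allocations. We do not require every NE message profile to be collusion-proof.

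## III. A collusion-proof provisioning mechanism

### A. The game form

The operator fixes a *gauge* $\psi$, meaning an increasing homeomorphism of $[0,\infty)$. The choice $\psi(s)=se^{-1/s}$ serves all the cases in Corollary 1. The operator also fixes continuous functions $\varphi_0,\dots,\varphi_N\ge0$ on $\mathbb R$ that sum to one, with $\varphi_c=1$ on $[3c-1,3c+1]$.

**The message space.** User $i$ sends

- a *report* $\theta^i=(y^i,p^i,\mu_i)$, made of an action profile $y^i\in\mathbb R^N$, a price system $p^i$, and a label $\mu_i\in\mathbb R$;
- an *amendment* $z^i\in\mathbb R^{\mathcal R_i}$;
- a *sensitivity* $\lambda_i\ge0$ and a *compensation rate* $\beta_i\ge0$.

**The outcome function.** Define
$$d=\max_{i,k}\|\theta^i-\theta^k\|,\qquad r=d\max_k\lambda_k,\qquad \rho=r+2\psi^{-1}(r),\qquad Z=\sum_kz^k.$$
The actions are
$$\hat a=y^1+\rho\mathbf 1+Z.\tag{2}$$

Let $p^0$ be the coordinatewise median of $p^1,p^2,p^3$ if $N\ge3$, and let $p^0=p^1$ if $N=2$. The price system in force is
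$$q=\sum_{c=0}^N\varphi_c(\mu_1)\,p^c.$$
Put $g=0$ if $d=0$, and otherwise
$$g=(1+\|\hat a\|)\,d\,\min\Big\{1,\big((\|Z\|/d-1)^+\big)^2\Big\}.$$
Let $w_i=\|z^i\|/\sum_k\|z^k\|$, with $w_i=1/N$ if all amendments vanish. The taxes are
$$\hat t_i=q_i\cdot\hat a+g\Big(w_i\sum_k\beta_k-\beta_i\Big).\tag{3}$$

### B. Properties of the game form

We first explain the design. Suppose the users agree on a Lindahl pair and on the label $3c$, so that user $c$ sets the prices. A small disagreement $d$ can then change the prices only if $c$ takes part, and it moves an amount of money of order $d$. It also displaces the actions by $\rho$, which tends to zero with $d$ but much more slowly. If the displacement costs $c$ more than the money moved, the coalition loses.

A coalition could use amendments to cancel the displacement. In that case $g$ is positive, and the amending users compensate the others. Small amendments remain free to first order, so at a NE every user acts as a price taker.

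**Theorem 1.** The game form (2)–(3) is continuous and balanced. Every NE allocation $(a^*,t^*)$ is a Lindahl allocation. In particular:

(a) $u_i(a^*)-t_i^*\ge u_i(0)$ for every $i$;

(b) $(a^*,t^*)$ is optimal.

**Theorem 2.** (a) Every maximizer $a^*$ of $W$ belongs to a Lindahl pair.

Let $(a^*,l)$ be any Lindahl pair. In the game form (2)–(3):

(b) If $N\ge3$, then for every $\varepsilon>0$ its allocation is attained at a NE that is $\varepsilon$-collusion-proof.

(c) Its allocation is attained at a collusion-proof profile if some user $c$ satisfies the *growth condition*
$$\liminf_{s\downarrow0}\frac{F_c(a^*+s\mathbf 1)}{\psi(s)}>0.\tag{4}$$

Theorem 1 and parts (a) and (b) of Theorem 2 recover the implementation properties proved in [1]. Part (c) is the main addition. The value $+\infty$ is allowed in (4). The operator need not know the user $c$ or the value of the limit, and all other users may have linear utilities.

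**Corollary 1.** Let $\psi(s)=se^{-1/s}$. In each of the following cases the Nash, strong, collusion-proof and Lindahl allocations form the same nonempty set.

(a) $W$ has a unique maximizer, and the utilities are, on their domains, semialgebraic or real analytic near that maximizer.

(b) $u_i(a)=\bar u_i(a)+b_ia_i$, where each $\bar u_i$ agrees on its domain with a $C^2$ function, and $b\in\mathbb R^N$ lies outside a null set depending on $\bar u$.

For any one economy with a unique optimum, some gauge satisfies (4); see the end of Appendix B. However, no single continuous game form of the usual kind serves all such economies, even if side payments are forbidden.

**Theorem 3.** Let the network be connected when directions are ignored. Consider any continuous, balanced game form whose message spaces are $\sigma$-compact convex subsets of Euclidean spaces. There is an economy with $\mathcal A_i=[0,2]$, and with each $u_i$ strictly concave and $C^2$ in $(a_j)_{j\in\mathcal R_i}$ on its domain, in which no strong equilibrium yields a Lindahl allocation.

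### C. Implementation with local messages

The reports above describe the whole network. If users' utilities are curved in their neighbors' actions, much shorter messages suffice.

**The message space.** Let $n_j=|\mathcal C_j|\ge2$. Each $i\in\mathcal C_j$ sends one bid $\pi_{ij}\in\mathbb R$ for action $j$. User $j$ also sends $y_j\in\mathbb R$ and $\lambda_j\ge1$.

**The outcome function.** With $P_j=\sum_{i\in\mathcal C_j}\pi_{ij}$, set
$$\hat a_j=y_j+P_j+\lambda_j\operatorname{sgn}(P_j)\sqrt{|P_j|},\tag{5}$$
$$\hat t_{ij}=\pi_{ij}\hat a_j-\frac{P_j^2}{n_j-1}\quad(i\ne j),\qquad \hat t_{jj}=(\pi_{jj}-P_j)\hat a_j+P_j^2.\tag{6}$$
If $n_j=1$, user $j$ sends only $y_j$, and we set $\hat a_j=y_j$ and $\pi_{jj}=\hat t_{jj}=0$. User $i$ pays $\sum_{j\in\mathcal R_i}\hat t_{ij}$. As in [1], action $j$ and the payments for it depend only on messages from $\mathcal C_j$. At most $E+2N$ numbers are sent, compared with $2E$ in [1].

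**Theorem 4.** The game form (5)–(6) is continuous and balanced.

(a) Every NE allocation is a Lindahl allocation, and so is optimal and individually rational.

(b) The allocation of a Lindahl pair is attained at a collusion-proof profile if, for some $\gamma>0$,
$$F_i(a)\ge\gamma\min\{(a_j-a_j^*)^2,1\}\quad\text{for all }a,\ \text{all }i,\ \text{and all }j\in\mathcal R_i\setminus\{i\}.\tag{7}$$
Condition (7) holds if each $u_i$ is strongly concave in $(a_j)_{j\in\mathcal R_i}$ near $a^*$.

For one action affecting $n$ users, this game form is semialgebraic, uses $n+2$ numbers, and is locally Hölder continuous with exponent $1/2$. Neither figure can be improved.

**Theorem 5.** Let $n\ge2$ users be affected by a single action $a$, taken by user 1 with $\mathcal A_1=[0,2]$. Consider the economies
$$u_i(a)=p_ia-\kappa(a-x)^2,\qquad x\in(0,2),\quad\sum_ip_i=0,\quad\kappa>0.\tag{8}$$
Suppose a continuous, balanced, semialgebraic game form with $\mathcal M_i\subseteq\mathbb R^{d_i}$ attains the Lindahl allocation $(x,xp)$ of each of them at a collusion-proof profile. Then $\sum_id_i\ge n+2$, and $\hat a$ is not locally Hölder continuous with any exponent above $1/2$.

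## IV. Future directions

Three questions remain open. First, we do not know whether local messages suffice under the hypotheses of Corollary 1. Second, as in [1], actions may be infeasible off equilibrium, and the proof of Theorem 2 uses this to deter large disagreements. A version that is always feasible would be useful. Third, our results are static, and we make no claim that an adjustment process reaches the equilibria.

## Appendix A. Proof of Theorem 1

Claims 1 and 2 apply to any game form and are used again in Appendix D.

**Claim 1.** A Lindahl allocation is individually rational and optimal.

*Proof.* The inequality $F_i(0)\ge0$ is individual rationality. The taxes sum to zero, and (1) shows that $a^*$ maximizes $W$. ∎

**Claim 2.** Suppose a NE has feasible actions $a^*$ and taxes $l_i\cdot a^*$ for a price system $l$. Suppose that, for every small $v\in\mathbb R^{\mathcal R_i}$, each user $i$ can unilaterally obtain $a^*+v$ with tax $l_i\cdot(a^*+v)+O(\|v\|^2)$. Then $(a^*,l)$ is a Lindahl pair.

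*Proof.* Suppose $F_i(a)<0$. Let $v$ be the projection of $s(a-a^*)$ onto $\mathbb R^{\mathcal R_i}$, where $0<s<1$. Convexity gives $F_i(a^*+v)\le sF_i(a)$. The deviation therefore gains at least $-sF_i(a)-O(s^2)$, which is positive for small $s$. ∎

**Claim 3.** The game form (2)–(3) is balanced and continuous.

*Proof.* Balance follows from $\sum_iq_i=0$ and $\sum_iw_i=1$. The maps $d$, $\rho$, $\hat a$ and $q$ are continuous. So is $g$, since $0\le g\le(1+\|\hat a\|)d$. The weights $w_i$ are bounded, and they are continuous except where all amendments vanish. There $g=0$, so $gw_i$ is continuous. ∎

**Claim 4.** Every NE of (2)–(3) satisfies the hypotheses of Claim 2 with $l=q$.

*Proof.* User $i$ can place $\hat a_i$ in $\mathcal A_i$ through $z^i$, so all payoffs at a NE are finite. Since $N\ge2$, some user $i$ has $w_i<1$. Raising $\beta_i$ leaves the actions unchanged and lowers $\hat t_i$ at the rate $g(1-w_i)$. Hence $g=0$. The taxes are therefore $q_i\cdot\hat a$, and either $d=0$ or $\|Z\|\le d$.

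Now let any user add $v$ to its amendment. This changes $\hat a$ to $\hat a+v$ and leaves $d$ and $q$ unchanged. The new value of $g$ is zero if $d=0$, and is at most $(1+\|\hat a+v\|)\|v\|^2/d$ otherwise. ∎

Claims 1–4 prove Theorem 1.

## Appendix B. Proofs of Theorem 2 and Corollary 1

**Claim 5.** Part (a) of Theorem 2 holds.

*Proof.* If the relative interiors of the domains of finitely many proper concave functions have a common point, the superdifferential of their sum is the sum of their superdifferentials [19, Theorem 23.8]. Here any point of $\prod_i\operatorname{ri}\mathcal A_i$ is common. Since $0$ is a supergradient of $W$ at $a^*$, there are supergradients $l_i$ of $u_i$ at $a^*$ with $\sum_il_i=0$. Each $l_i$ vanishes outside $\mathcal R_i$, because $u_i$ is constant in those coordinates. The supergradient inequality says that $F_i\ge0$. ∎

Fix a Lindahl pair $(a^*,l)$. Suppose a coalition $S$ changes its allocation to a balanced allocation $(a,t)$. The change in the coalition's total payoff is
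$$G-\sum_{i\in S}F_i(a),\qquad\text{where }G=\sum_{k\notin S}(t_k-l_k\cdot a).\tag{9}$$
Call the deviation *profitable* if (9) is positive. A profitable deviation has $G>0$, leaves at least one user outside $S$, and has $a_i\in\mathcal A_i$ for all $i\in S$.

For $c\in\{0,\dots,N\}$, let $m(c,\lambda)$ be the profile in which every user $k$ sends
$$\theta^k=(a^*,l,3c),\qquad z^k=0,\qquad\lambda_k=\lambda,\qquad\beta_k=2N.$$
It yields the Lindahl allocation. Let $\Delta$ be the largest length of an interval $\mathcal A_i$, and let $K=2N^2(\|a^*\|+\Delta+6)$.

**Claim 6.** Let $\lambda>\Delta+3$. After any profitable deviation from $m(c,\lambda)$:

(i) $a=a^*+\rho\mathbf 1+e$ with $\|e\|<3d$;

(ii) $0<d\le\Delta/(\lambda-3)<1$ and $\lambda d+2\psi^{-1}(\lambda d)\le\rho\le\Delta+3$;

(iii) $G\le Kd$;

(iv) $q=p^c\ne l$.

*Proof.* Some user has not deviated. Hence every report is within $d$ of $(a^*,l,3c)$, so $\|q-l\|\le d$. For the same reason $r\ge\lambda d$, which gives the lower bound on $\rho$.

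For $k\notin S$ we have $z^k=0$ and therefore $gw_k=0$. Thus
$$t_k-l_k\cdot a=(q_k-l_k)\cdot a-2Ng\le2N(d\|a\|-g).\tag{10}$$
If $d=0$ or $\|Z\|\ge2d$, the right side is nonpositive, contradicting $G>0$. So $d>0$ and $\|Z\|<2d$, and (2) gives (i).

Take $i\in S$. Both $a_i$ and $a_i^*$ lie in $\mathcal A_i$, so $\lambda d\le\rho\le\Delta+3d$. This proves (ii). It follows that $\|a\|\le\|a^*\|+\Delta+6$, and summing (10) gives (iii).

Finally, $|\mu_1-3c|\le d<1$, so $q=p^c$. If $q=l$, the equality in (10) would give $G\le0$. ∎

**Claim 7.** Part (b) of Theorem 2 holds.

*Proof.* Use $m(0,\lambda)$ with $\lambda>\Delta+3$. One user cannot change the median $p^0=l$, so Claim 6(iv) shows that this profile is a NE. By (ii) and (iii), no coalition gains more than $K\Delta/(\lambda-3)$. This is at most $\varepsilon$ for large $\lambda$. ∎

**Claim 8.** If user $c$ satisfies (4), then $m(c,\lambda)$ is collusion-proof for all large $\lambda$.

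*Proof.* Consider a profitable deviation by $S$. Claim 6(iv) forces $c\in S$. Hence $a_c\in\mathcal A_c$, and $a_c-a_c^*>(\lambda-3)d>0$. This is impossible if $a_c^*=\max\mathcal A_c$.

Otherwise we choose three positive constants that depend on neither $\lambda$ nor the deviation.

- Choose $r_0$ with $a_c^*+r_0\in\mathcal A_c$.
- The convex function $F_c$ is finite at the vertices of $a^*+[0,r_0]^N$ and vanishes at $a^*$. So there is $C$ with $F_c(a^*+v)\le C\|v\|$ for all $v\in[0,r_0]^N$.
- The function $s\mapsto F_c(a^*+s\mathbf 1)$ is nondecreasing for $s\ge0$, since it is convex and minimal at $0$. By (4), there is $\gamma$ with $F_c(a^*+s\mathbf 1)\ge\gamma\psi(s)$ on $[0,\Delta+3]$.

Take $\lambda$ so large that $6\Delta/(\lambda-3)\le r_0$ and $2\gamma\lambda\ge6C+K$. Put $v=3d\mathbf 1-e$, which lies in $[0,6d]^N\subseteq[0,r_0]^N$. The midpoint of $a$ and $a^*+v$ is $a^*+s\mathbf 1$, where $s=(\rho+3d)/2$. By Claim 6(ii), $\psi^{-1}(\lambda d)\le s\le\Delta+3$. Convexity now gives
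$$F_c(a)\ge2F_c(a^*+s\mathbf 1)-F_c(a^*+v)\ge(2\gamma\lambda-6C)d\ge Kd\ge G.$$
By (9) the deviation is not profitable, a contradiction. ∎

This completes the proof of Theorem 2.

**Proof of Corollary 1.** By Theorems 1 and 2, it suffices to verify (4) for each Lindahl pair. The functions $f_i(s)=F_i(a^*+s\mathbf 1)$ are nonnegative and nondecreasing for $s\ge0$. If $a_c^*=\max\mathcal A_c$ for some $c$, then $f_c(s)=\infty$ for $s>0$ and (4) holds. Otherwise all $f_i$ are finite near $0$, and it is enough to find $c$ and $k$ with $f_c(s)\ge s^k$ for small $s$.

(a) By (1) and uniqueness, $\sum_if_i(s)>0$ for all $s>0$. By monotonicity, a single $f_c$ is positive for all $s>0$. Such a function, if semialgebraic or analytic at $0$, exceeds some power of $s$ near $0$.

(b) We use the standard argument for generic quadratic growth. The function $V(b)=\max_a[\sum_i\bar u_i(a)+b\cdot a]$ is finite and convex. By Alexandrov's theorem, it has a second-order Taylor expansion at almost every $b$. At such a $b$, the maximizer $a^*$ is a subgradient of $V$ and hence its gradient. So there is $C>0$ with
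$$V(b+\eta)\le V(b)+a^*\cdot\eta+C\,\eta\cdot\eta\quad\text{for small }\eta.$$
Taking $\eta=s\mathbf 1/(2C)$ gives
$$W(a^*+s\mathbf 1)\le V(b+\eta)-\eta\cdot(a^*+s\mathbf 1)\le W(a^*)-\frac{Ns^2}{4C}.$$
Each $f_i$ is $C^2$ near $0$ and nonnegative, with $f_i(0)=0$. So $f_i(s)/s^2$ has a limit in $[0,\infty]$ as $s\downarrow0$. By (1), one of these limits is positive. ∎

For any economy with a unique optimum, the first step of (a) gives a user with $f_c>0$ on $(0,\infty)$. The gauge $\psi(s)=\int_0^s\min\{f_c(x),1\}\,dx$ then satisfies (4).

## Appendix C. Proof of Theorem 3

We construct utilities that are too flat for the given outcome function. We then find nearby equilibria with different taxes and mix their messages.

Let $H=\{v\in\mathbb R^N:\sum_iv_i=0\}$, and let $\mathbf e_k$ be the $k$th unit vector. Put $\xi^0=0$ and $\xi^k=\mathbf 1-N\mathbf e_k$ for $1\le k\le N$. The next claim is an elementary approximate version of Gallai's theorem.

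**Claim 9.** Suppose the union of $V_1,\dots,V_Q\subseteq H$ is dense in an open ball of $H$ of radius $R$. Then there are $\tau\ge R(4N)^{-Q}$ and points $v^0,\dots,v^N$, all in one of these sets, with
$$\|v^k-v^0-\tau\xi^k\|\le\tau/2\quad\text{for all }k.$$

*Proof.* Let $x$ be the center of the ball and put $\tau=R/N$. The open balls of radius $\tau/4$ around the points $x+\tau\xi^k$ lie in the given ball. If $V_Q$ meets all of them, we are done. Otherwise $V_1\cup\dots\cup V_{Q-1}$ is dense in one of them, whose radius is $R/(4N)$. This cannot occur when $Q=1$, so induction on $Q$ finishes the proof. ∎

*The economies.* Write $\prod_i\mathcal M_i$ as an increasing union of compact sets $X_h$, $h\ge1$. Call a product of convex subsets of the $\mathcal M_i$ a *box*. By continuity and compactness, $X_h$ is covered by a finite number $Q_h$ of boxes, on each of which $\hat a$ varies by at most $1/h$. Define
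$$\varepsilon_h=\frac{(4N)^{-Q_h}}h,\qquad\omega(s)=\sum_{k\ge1}2^{-k}\Big(\min_{h\le k}\varepsilon_h\Big)\big((|s|-1/k)^+\big)^3.$$
The function $\omega$ is even, $C^2$ and strictly convex. It satisfies $\omega(0)=0$ and $\omega(1/h)\le\varepsilon_h$.

The linear map $l\mapsto(l_i\cdot\mathbf 1)_i$ sends price systems onto $H$. Indeed, its range contains $\mathbf e_i-\mathbf e_j$ whenever $i\in\mathcal C_j$, and the network is connected. Fix a linear right inverse $v\mapsto l(v)$ and a constant $B$ with $|l_i(v)\cdot x|\le B\|v\|\|x\|$. For $v\in H$, let $\mathcal E(v)$ be the economy with $\mathcal A_i=[0,2]$ and
$$u_i(a)=l_i(v)\cdot a-\sum_{j\in\mathcal R_i}\omega(a_j-1).$$
Its only optimal action profile is $\mathbf 1$, and differentiability forces the prices $l(v)$. Its only Lindahl allocation is therefore $(\mathbf 1,v)$, at which all payoffs are zero.

**Claim 10.** For some $v$, no strong equilibrium of $\mathcal E(v)$ yields $(\mathbf 1,v)$.

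*Proof.* Suppose such an equilibrium $m(v)$ exists for every $v$. By Baire's theorem, there is a ball of some radius $R$ in which $\{v:m(v)\in X_h\}$ is dense for all large $h$. Fix such an $h$ with $h>2(BN+E/R)$.

By Claim 9, there are $v^0,\dots,v^N$ whose equilibria lie in one box, and $\tau\ge Rh\varepsilon_h$, such that for $1\le k\le N$
$$v_i^k-v_i^0\ge\tau/2\quad(i\ne k),\qquad\|v^k-v^0\|\le N\tau.$$
For $\sigma$ in the probability simplex of $\mathbb R^N$, put $s_i=\sigma_i/\max_k\sigma_k$ and
$$\tilde m_i(\sigma)=(1-s_i)\,m_i(v^0)+s_i\,m_i(v^i).$$
This profile lies in the same box, so its actions satisfy $\|a(\sigma)-\mathbf 1\|\le1/h$. Let $U_i(\sigma)$ be the payoff of user $i$ at this profile in $\mathcal E(v^0)$. The functions $U_i$ are continuous, and balance gives $\sum_iU_i\ge-E\varepsilon_h$.

The profile $\tilde m(\sigma)$ is a deviation from $m(v^0)$ by the support of $\sigma$. Hence some $i$ in that support has $U_i(\sigma)\le0$. The Knaster–Kuratowski–Mazurkiewicz lemma states that closed subsets $D_1,\dots,D_N$ of the simplex have a common point if each $\sigma$ belongs to some $D_i$ with $\sigma_i>0$. It gives a $\sigma$ with $U_i(\sigma)\le0$ for all $i$. For this $\sigma$, every $U_i(\sigma)$ is at least $-E\varepsilon_h$.

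Choose $k$ with $s_k=1$. Then $\tilde m(\sigma)$ is a deviation from $m(v^k)$ by the users other than $k$. In $\mathcal E(v^k)$, each such user $i$ receives
$$U_i(\sigma)+l_i(v^k-v^0)\cdot a(\sigma)\ge-E\varepsilon_h+\frac\tau2-\frac{BN\tau}h\ge\tau\Big(\frac12-\frac{BN+E/R}h\Big)>0.$$
So $m(v^k)$ is not a strong equilibrium, a contradiction. ∎

## Appendix D. Proof of Theorem 4

Continuity and balance are immediate from (5)–(6).

**Claim 11.** Part (a) holds.

*Proof.* User $j$ controls $\hat a_j$ through $y_j$, so NE actions are feasible. If $P_j\ne0$, user $j$ can change $\pi_{jj}$ to make $P_j=0$ and reset $y_j$ to keep $\hat a_j$ fixed. Since $\pi_{jj}-P_j$ does not depend on its bid, it saves $P_j^2$. Hence every $P_j$ is zero at a NE, $\pi$ is a price system, and the taxes are $\pi_i\cdot\hat a$.

User $j$ can move $\hat a_j$ at the constant price $\pi_{jj}$. Any other $i\in\mathcal C_j$ can move it by a given $\delta$ through its bid, because (5) is an increasing bijection in $P_j$. The required bid change satisfies $|P_j|\le\delta^2$, since $\lambda_j\ge1$. Its payment for action $j$ becomes $\pi_{ij}(\hat a_j+\delta)+O(\delta^2)$. Different actions use separate messages, so Claims 2 and 1 apply. ∎

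**Claim 12.** Part (b) holds.

*Proof.* Take $\pi=l$, $y_j=a_j^*$ and $\lambda_j=\lambda$. Let $S$ deviate, and split $G$ in (9) by action:
$$G=\sum_jG_j,\qquad G_j=\sum_{k\in\mathcal C_j\setminus S}(t_{kj}-l_{kj}a_j).$$
By (6), the terms with $k\ne j$ are nonpositive. So $G_j>0$ requires $j\notin S$ and $P_j\ne0$, and then $S$ contains some $i\in\mathcal C_j\setminus\{j\}$.

In that case let $s=\lambda\operatorname{sgn}(P_j)\sqrt{|P_j|}$ and $\alpha=\|a^*\|$. Then $a_j=a_j^*+P_j+s$, so $|s|\le|a_j-a_j^*|$. Using (7) in the last step,
$$G_j\le-P_j(a_j^*+s)\le\frac{s^2(\alpha-|s|)}{\lambda^2}\le\frac{\alpha+\alpha^3}{\lambda^2}\min\{s^2,1\}\le\frac{\alpha+\alpha^3}{\gamma\lambda^2}F_i(a).$$
If $\lambda^2\ge N(\alpha+\alpha^3)/\gamma$, summing over $j$ gives $G\le\sum_{i\in S}F_i(a)$. No deviation is profitable.

Finally, suppose $u_i$ is strongly concave near $a^*$. Then $F_i$ is at least a positive multiple of the squared distance to $a^*$ on some ball in the coordinates $\mathcal R_i$. By convexity, it is bounded below by a positive constant outside that ball. This gives (7). ∎

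## Appendix E. Proof of Theorem 5

We use the following facts [20].

- Sets defined by first-order formulas in semialgebraic data are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- The domain of a semialgebraic map splits into finitely many connected cells on which the map is $C^1$.
- The points over which a semialgebraic map has finite fibers form a semialgebraic set. If the fibers over a set of dimension $n$ are all infinite, the preimage of that set has dimension at least $n+1$.

Say that $m$ *supports* $(x,p,\kappa)$ if it yields $(x,xp)$ and is collusion-proof for the utilities (8). We allow $\kappa=0$ in this definition. The relation is semialgebraic.

**Claim 13.** Let $m$ support $(x,p,\kappa)$ and let $m'$ support $(x,p',\kappa)$. If the profile $(m_1,m'_{-1})$ yields an action $a\in[0,2]$, then
$$(p_1'-p_1)\,a\le n\kappa(a-x)^2.\tag{11}$$

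*Proof.* All payoffs at $m$ and $m'$ are zero in their own economies. The mixed profile is a deviation from $m'$ by user 1, so $p_1'a-\kappa(a-x)^2-t_1\le0$. It is also a deviation from $m$ by the other users. By balance, $-p_1a-(n-1)\kappa(a-x)^2+t_1\le0$. Add the two inequalities. ∎

**Claim 14.** The map $\hat a$ is not locally Hölder continuous with any exponent above $1/2$.

*Proof.* Select a semialgebraic $m(s)$ supporting $(1,s(\mathbf e_1-\mathbf e_2),1)$. Fix $s$ in an open interval on which the selection is $C^1$. As $\varepsilon\downarrow0$, the profile $(m_1(s),m_{-1}(s+\varepsilon))$ is within $O(\varepsilon)$ of $m(s)$. Its action $a$ tends to $1$ by continuity. By (11), $|a-1|\ge\sqrt{\varepsilon/(2n)}$ for small $\varepsilon$. ∎

Let $Y$ be the $n$-dimensional set of pairs $(x,p)$ in (8). Let $T$ be the set of profiles that support some triple with $\kappa>0$. The semialgebraic map $\Phi(m)=(\hat a(m),\hat t(m)/\hat a(m))$ sends $T$ onto $Y$.

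**Claim 15.** The set $Y_0$ of points with finite fibers under $\Phi$ has dimension less than $n$.

*Proof.* If $(x,p)\in Y_0$, one profile supports $(x,p,\kappa)$ for a sequence $\kappa\downarrow0$. Passing to the limit in each coalition's inequality shows that it supports $(x,p,0)$.

Suppose $Y_0$ has an interior point $(x,p)$. For small $s$ we can select a semialgebraic $m(s)$ supporting $(x,p+s(\mathbf e_1-\mathbf e_2),0)$. The selection is continuous on some open interval. Mix $m(s)$ and $m(s+\varepsilon)$ there, as in Claim 14. The resulting action $a$ tends to $x\in(0,2)$, while (11) gives $\varepsilon a\le0$. This is a contradiction. ∎

**Claim 16.** $\sum_id_i\ge n+2$.

*Proof.* Suppose $\sum_id_i\le n+1$. Split $T$ into finitely many cells on which the outcome function is $C^1$. A cell of dimension $n+1$ is open in the ambient space. On such a cell, regard $p_1=\hat t_1/\hat a$ as a function of $m$.

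The first-order condition of user 1 gives $d\hat t_1=p_1\,d\hat a$ in its own coordinates. By balance, the first-order condition of the coalition of all other users gives the same equation in theirs. Differentiating $\hat t_1=p_1\hat a$ then yields $\hat a\,dp_1=0$. So $p_1$ is constant on the cell.

Remove from $Y$ the set $Y_0$ and the finitely many slices on which $p_1$ takes one of these constant values. The remainder has dimension $n$, and its fibers are infinite. Its preimage therefore has dimension at least $n+1$. But that preimage lies in cells of dimension at most $n$, a contradiction. ∎

## Appendix F. An example with two users

Let user 1 choose $a\in[0,2]$, with $u_1(a)=-a$ and $u_2(a)=2a-a^2/2$. This case is outside the scope of [1], because the action affects only two users. The optimum is $a^*=1$, the prices are $(-1,1)$, and $F_2(a)=(a-1)^2/2$.

In the game form (5)–(6), take the bids $(-1,1)$, with $y_1=1$ and $\lambda_1=2$. The action is $1$, and user 2 pays one unit to user 1. We check each possible deviation.

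- Any deviation by user 1 that keeps the action feasible gives it the payoff $-P_1^2\le0$, against $0$ at equilibrium.
- If user 2 raises its bid by $\varepsilon$, it pays $\varepsilon(1+2\sqrt\varepsilon)$ more than the Lindahl charge for the new action, so it loses.
- If user 2 lowers its bid by $\varepsilon$, the action becomes $1-\varepsilon-2\sqrt\varepsilon$. It saves $\varepsilon(1-2\sqrt\varepsilon)\le\varepsilon$ relative to the Lindahl charge, but its loss $F_2$ is at least $2\varepsilon$.
- The two users together cannot gain, since the action is optimal and the budget balances.

The profile is therefore collusion-proof. With a linear term in place of the square root in (5), a small underbid would save an amount of order $\varepsilon$ and cause a loss of order $\varepsilon^2$, so user 2 would deviate.
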